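# The Price of Ensembling in Generalized Bayes Quantification Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble generalized Bayes quantification learning (GBQL) estimates class prevalences from $K$ classifiers by adding their Kullback–Leibler losses and ignoring their dependence. It was proposed as a safeguard against poor classifiers, but its accuracy relative to the best classifier has not been bounded. We show that, for every prevalence contrast and under any dependence, its asymptotic standard error is at most $(1+\sqrt K)/2$ times the smallest single-classifier posterior standard deviation. This factor is sharp. We then find the smallest factor that any method based on the classifiers' separate count tables can guarantee for all numbers of classes. It is $2/\sqrt3$ for two classifiers, $3/\sqrt5$ for three, and $(1+\sqrt K)/2$ for four or more. Ensemble GBQL is therefore minimax exactly when $K\ge4$, even among nonlinear and irregular estimators. We construct a reweighted ensemble that is minimax for $K=2,3$. For a fixed number $C$ of classes and many classifiers, the best factor for linear rules is the maximal projection constant of normed spaces of dimension $C-1$. It equals $4/3$ for three classes and the golden ratio for four.

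## 1 Introduction

Quantification is the estimation of class prevalences from the output of a classifier. In mortality surveillance, for example, algorithms assign causes of death from verbal autopsy interviews, and the target is the fraction of deaths due to each cause. The algorithms are usually trained elsewhere, so their error rates must be re-estimated from a small local labeled sample. Datta et al. (2021) gave a Bayesian model for this task. Fiksel et al. (2022) extended it to probabilistic predictions and uncertain labels, under the name *generalized Bayes quantification learning* (GBQL).

Several classifiers are usually available, and their ranking changes between populations. *Ensemble GBQL* gives each classifier its own misclassification matrix and adds the losses. In the data analysis of Fiksel et al. (2022), it was close to or better than the best of four classifiers once enough labels were available. The existing theory does not explain this. Datta et al. (2021) showed that their ensemble follows a classifier that makes no errors on the labeled data. Fiksel et al. (2022) gave consistency and asymptotic normality, but did not compare the ensemble with its members.

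Such a comparison is needed because the classifiers read the same records and can be strongly dependent. The summed loss is an independence composite likelihood (Varin et al., 2011), and adding a term can increase the variance. The closest general theory concerns the fusion of estimates with unknown correlation. There, covariance intersection (Julier and Uhlmann, 1997) gives optimal covariance bounds for two estimates but need not do so for three (Reinhardt et al., 2015). Those results compare covariance bounds with one another. Our benchmark is an oracle that may choose a different classifier for every prevalence contrast.

We ask how much ensemble GBQL can lose against this oracle, and whether a different ensemble could lose less. We call the worst-case ratio of standard errors the *price* of a method. Our first result is that the price of ensemble GBQL is exactly $(1+\sqrt K)/2$, for every number of classes.

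Our main result determines the minimax price among all methods that use the same count tables as GBQL. The answer changes form between three and four classifiers. From four onward, no change of loss, prior or learning rates, and no data-driven selection of classifiers, gives a better guarantee uniformly in the number of classes. For two or three classifiers we give a strictly better method and prove it optimal.

Our final result concerns a fixed number of classes. Here the best price of a linear rule stays bounded as classifiers are added, and its limit is a classical constant of Banach space theory.

Section 2 sets up the problem and introduces the reweighted ensemble. Section 3 states the results and Section 4 gives their numerical consequences. All proofs are in the Supplement.

## 2 Method

There are $C\ge2$ classes and $K\ge2$ classifiers. For record $r$, classifier $k$ reports a probability vector $a_r^k\in\mathbb R^C$. The prediction is *categorical* if this is a unit coordinate vector. A *population* $P$ consists of a prevalence vector $p$ and, for each class $i$, a joint law $P_i$ of $(a^1,\dots,a^K)$. The dependence between classifiers is unrestricted. Row $i$ of the misclassification matrix $M^k$ is the mean of $a^k$ under $P_i$.

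Records are independent. The $N$ records of the unlabeled set $\mathcal U$ have law $\sum_ip_iP_i$. Each of the $n$ records of the labeled set $\mathcal L$ has a fixed, known belief vector $b_r$ and law $\sum_ib_{ri}P_i$. Labels are *exact* if every $b_r$ is a unit coordinate vector. In derivatives, covariances and contrasts $c'p$, probability vectors are represented by their first $C-1$ coordinates. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Ensemble GBQL

The loss for classifier $k$ is
$$\ell_k(p,M^k)=\sum_{r\in\mathcal U}D_{KL}(a_r^k\,\|\,M^{k\prime}p)+\sum_{r\in\mathcal L}D_{KL}(a_r^k\,\|\,M^{k\prime}b_r).$$
Let $\hat p_k$ be the mean of $p$ under the Gibbs posterior proportional to $e^{-\ell_k}$ times a prior. Let $\hat p_{\rm ens}$ be the corresponding mean for the loss $\sum_k\ell_k$. Priors are proper, with positive continuous densities on the interior of the parameter space.

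Let $H_k$ be the limiting Hessian of $\ell_k/N$ at the truth, partitioned according to $(p,M^k)$. Put
$$J_k=H_{k,pp}-H_{k,pM}H_{k,MM}^{-1}H_{k,Mp},\qquad \sigma_k(c)=(c'J_k^{-1}c)^{1/2}.$$
Then $\sigma_k(c)/\sqrt N$ is the asymptotic posterior standard deviation of $c'p$ when only classifier $k$ is used. For categorical predictions it is also the asymptotic standard error of $c'\hat p_k$ (Lemma S1).

### 2.2 The price of a rule

A *rule* is a sequence of estimators $\hat p$. Its asymptotic standard error at $P$ is defined by
$$\operatorname{se}(\hat p;c)^2=\sup_{t>0}\ \sup_{P_N\to P}\ \limsup_{N\to\infty}\ E_{P_N}\min\{t,\;N(c'\hat p-c'p_N)^2\}.\tag{1}$$
Here $P_N\to P$ means that the prevalences $p_N$ converge and the class laws converge weakly. For GBQL, (1) is the usual asymptotic variance. The supremum over sequences prevents superefficiency. For given $C$ and $K$, define
$$\operatorname{price}(\hat p)=\sup\frac{\operatorname{se}(\hat p;c)}{\min_k\sigma_k(c)},$$
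where the supremum is over all $c\ne0$ and all populations and label designs satisfying the assumptions of Section 3.

With categorical predictions and exact labels, classifier $k$ produces two *tables*: its predicted class counts on $\mathcal U$ and its confusion counts on $\mathcal L$. A rule is **table-based** if in this setting it is a measurable, possibly randomized, function of the $2K$ tables. Every Gibbs posterior built from a sum of classifier-specific losses gives such a rule. So does selecting the classifier with the smallest posterior variance.

A rule is **linear** if
$$\hat p=\sum_kW_k\hat p_k+o_P(N^{-1/2}),\qquad\sum_kW_k=I,$$
along all $P_N\to P$, where the matrices $W_k$ depend only on $p,M^1,\dots,M^K$ and the label design. Ensemble GBQL is linear, with $W_k=(\sum_lJ_l)^{-1}J_k$. Classifier-specific learning rates give other linear rules.

### 2.3 A reweighted ensemble

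Let $A$ be the matrix obtained by stacking the blocks $A_k=J_k^{1/2}$. Choose $F=(F_1,\dots,F_K)$ with orthonormal rows and with kernel equal to the range of $A$. Set $\omega=K/(2K-2)$. Let $L$ maximize the strictly concave function
$$\omega\log\det L+\sum_k\log\det(I-\omega F_k'LF_k)\tag{2}$$
over symmetric $L\succ0$ with $\omega F_k'LF_k\prec I$ for all $k$. Let $R$ be block diagonal with blocks $R_k=(I-\omega F_k'LF_k)^{-1}$. We show in Lemma S3 that
$$T=I-RF'LF\tag{3}$$
is a projection onto the range of $A$. The *reweighted ensemble* $\hat p_{\rm rw}$ is the solution of
$$A\hat p_{\rm rw}=T\,(A_k\hat p_k)_{k=1}^K,$$
with each $J_k$ estimated from the Hessian of $\ell_k/N$ at the single-classifier fit. Computing it requires the $K$ separate fits and one concave maximization.

## 3 Theory

We use two assumptions.

1. (Positivity) All entries of $p$ and of each $M^k$ are positive. Also $n/N\to\xi\in(0,\infty)$, and the empirical law of the $b_r$ converges weakly to a law $\mathcal B$ with $\int bb'\,d\mathcal B\succ0$.
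2. (Separability) Each $M^k$ is nonsingular.

These are essentially the assumptions of Fiksel et al. (2022). The first lets the labeled data identify every $M^k$. The second lets every classifier identify $p$. It allows arbitrarily poor classifiers, since $M^k$ may be arbitrarily close to singular.

**Theorem 1 (Oracle inequality).** *Under Assumptions 1 and 2, for every $c$ and every set $\mathcal S$ of $m\ge1$ classifiers,*
$$\operatorname{se}(\hat p_{\rm ens};c)\le\frac{1+\sqrt{K/m}}{2}\,\Big(\frac1m\sum_{k\in\mathcal S}\sigma_k(c)^2\Big)^{1/2}.$$
*The constant is sharp for every $C$, $K$ and $m$. In particular, $\operatorname{price}(\hat p_{\rm ens})=(1+\sqrt K)/2$.*

The case $m=K$ bounds the ensemble variance by the average of the $\sigma_k(c)^2$. The case $m=K-1$ bounds the harm done by one poor classifier. The most harmful classifiers are mediocre ones, since useless ones receive almost no weight. In the extremal example for $m=1$, the other classifiers have $1+\sqrt K$ times the standard error of the best and share its errors.

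For $C=2$ and $m=1$, the algebra reduces to the known inequality $\|x\|_1\|x\|_\infty\le\frac12(1+\sqrt K)\|x\|_2^2$ on $\mathbb R^K$.

### 3.1 The minimax price

With two classes there is only one contrast, and choosing the classifier with the smallest posterior variance avoids the loss. With more classes, different classifiers are best for different contrasts, and a single estimate of $p$ must serve them all. Define
$$\kappa_K=\sup_{C\ge2}\ \inf_{\hat p\text{ table-based}}\operatorname{price}(\hat p).$$

**Theorem 2 (Minimax price).** *Under Assumptions 1 and 2,*
$$\kappa_K=\begin{cases}K/\sqrt{2K-1},&K=2,3,\\[2pt](1+\sqrt K)/2,&K\ge4.\end{cases}$$
*For every $C$, a price of at most $\kappa_K$ is achieved by $\hat p_{\rm rw}$ when $K\le3$ and by $\hat p_{\rm ens}$ when $K\ge4$. Thus ensemble GBQL is minimax if and only if $K\ge4$.*

The lower bound uses only categorical predictions and balanced exact labels, and it holds for each fixed $\xi$. We outline its three steps.

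First, a table-based rule yields an estimator in any Gaussian linear model with $K$ blocks of observations and unknown correlation between blocks (Lemma S5).

Second, a nonlinear estimator might learn the correlation from disagreement between the blocks. We prevent this by placing the correlation in one random direction of a high-dimensional space. Averaged over that direction, every estimator with bounded risk becomes linear in the limit (Lemma S6). This is in the spirit of the linearization of nonlinear projections by Lindenstrauss (1964).

Third, linear rules are projections, and we bound their norms from below. The hardest configurations consist of $K$ orthogonal projections whose sum is close to $2\sqrt K/(\sqrt K+1)$ times the identity. Kruglyak et al. (2002) determined which scalars are sums of $K$ projections, and this value can be reached or approached precisely when $K\ge4$. Lemma S7 gives the constructions we need.

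### 3.2 A fixed number of classes

Let $\lambda(d,K)$ be the supremum, over $d$-dimensional subspaces of real $\ell_\infty^K$, of the least norm of a projection onto the subspace. The *maximal projection constant* $\lambda(d)$ is the same supremum with $\ell_\infty^K$ replaced by an arbitrary real Banach space. It is classical that $\lambda(d,K)\uparrow\lambda(d)$ as $K\to\infty$, and that $\lambda(3,4)=3/2$. The known values of $\lambda(d)$ include
$$\lambda(1)=1,\quad\lambda(2)=\tfrac43,\quad\lambda(3)=\tfrac{1+\sqrt5}2,\quad\lambda(7)=\tfrac52,\quad\lambda(23)=\tfrac{14}3.$$
The value of $\lambda(2)$ is due to Chalmers and Lewicki (2010). See Deręgowska and Lewandowska (2023, Section 1 and Theorem 2.4) for the rest.

**Theorem 3 (Fixed number of classes).** *Let $\kappa^{\rm lin}_{C,K}$ be the infimum of the price over linear rules. Then*
$$\max_{d\le\min(C-1,K)}\lambda(d,K)\le\kappa^{\rm lin}_{C,K}\le\min\{\kappa_K,\lambda(C-1)\}.$$
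*Consequently $\lim_{K\to\infty}\kappa^{\rm lin}_{C,K}=\lambda(C-1)$, and $\kappa^{\rm lin}_{C,4}=3/2$ for every $C\ge4$.*

When classifiers far outnumber classes, the price of ensemble GBQL therefore grows without bound, while suitable weights keep it bounded.

The proofs also show that $\kappa_K$ is the supremum of the projection constants of subspaces of an $\ell_\infty$-sum of $K$ Euclidean spaces. For one-dimensional summands, the bound of König et al. (1983) gives $\lambda(d,K)\le(1+\sqrt K)/2$, and equality forces $K$ to be a perfect square. With summands of arbitrary dimension, the same bound is sharp for every $K\ge4$. We have not seen this statement, or the values for $K=2,3$, in the literature.

### 3.3 Compositional predictions

For non-categorical predictions, $\sigma_k(c)$ can exceed the sampling standard error of $c'\hat p_k$. Against that smaller benchmark, ensemble GBQL has no finite guarantee. To see this, take exact labels and two classifiers with the same matrix $M$, whose rows are $(\frac12\pm\epsilon,\frac12\mp\epsilon)$. The first classifier reports the row of the true class, and the second reports a categorical draw from that row. Their standard errors are of order $1$ and $1/\epsilon$. Since $J_1=J_2$, the ensemble averages them.

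The remedy is to replace $J_k$ by $V_k^{-1}$ in the weights, where $V_k$ is the asymptotic covariance of $\hat p_k$, assumed nonsingular and consistently estimated. The upper bounds use only that the covariance of $\hat p_k$ is at most $J_k^{-1}$. They therefore hold after this replacement, with $\sigma_k(c)$ equal to the sampling standard error.

## 4 Numerical consequences

| $K$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Price of ensemble GBQL | 1.207 | 1.366 | 1.500 | 1.618 | 2.081 |
| Guarantee $K/\sqrt{2K-1}$ for $\hat p_{\rm rw}$ | 1.155 | 1.342 | 1.512 | 1.667 | 2.294 |
| Minimax price $\kappa_K$ | 1.155 | 1.342 | 1.500 | 1.618 | 2.081 |

The verbal autopsy analysis of Fiksel et al. (2022) has $K=4$ and $C=5$. In that setting the asymptotic standard error of the ensemble exceeds the best single-classifier posterior standard deviation by at most 50%, for every contrast. By Theorem 3, no linear rule has a better guarantee. Taking $m=3$ in Theorem 1, the ensemble is within 7.8% of the root mean square of $\sigma_k(c)$ over any three classifiers, whatever the fourth does.

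## 5 Discussion

Ensemble GBQL is robust to poor classifiers in a precise sense. With four or more classifiers, its guarantee is the best that the tables permit uniformly in the number of classes.

The results have three limitations. They are asymptotic with $C$ and $K$ fixed. They require every classifier's error rates to transport from $\mathcal L$ to $\mathcal U$. Finally, the lower bounds concern methods that do not link predictions across classifiers. With linked records and enough labels, one can estimate the joint covariance of the $\hat p_k$ and use generalized least squares, which is asymptotically no worse than any single classifier. The constant $\kappa_K$ measures the worst-case cost of forgoing that step.

The nonlinear lower bound uses very large $C$. We do not know the minimax price of nonlinear table-based rules for a fixed $C\ge3$.

---

# Supplementary Material

## S1 Lemmas for the upper bounds

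The first lemma is a locally uniform form of the expansion underlying Corollary 2 of Fiksel et al. (2022). The argument is standard (Chernozhukov and Hong, 2003).

**Lemma S1.** *Along any $P_N\to P$ there are centered, jointly asymptotically normal vectors $S_1,\dots,S_K$ with*
$$\sqrt N(\hat p_k-p_N)=J_k^{-1}S_k+o_P(1),\qquad\sqrt N(\hat p_{\rm ens}-p_N)=\Big(\sum_kJ_k\Big)^{-1}\sum_kS_k+o_P(1).$$
*Their limiting covariance depends only on $P$ and the design. It satisfies $\lim\operatorname{Cov}(S_k)\preceq J_k$, with equality for categorical predictions. The loss minimizers have the same expansions. The Hessian estimate of $J_k$ is consistent, and $N$ times the single-classifier posterior covariance of $p$ tends to $J_k^{-1}$ in probability.*

*Proof.* On compact subsets of the interior, the summands of $\ell_k$ and their first three derivatives are uniformly bounded. Hence $\ell_k/N$ and its Hessian converge uniformly there in probability. Dropping the index on $M^k$, the quadratic form of $H_k$ in the direction $(\dot p,\dot M)$ is
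$$\sum_j\frac{(\dot M'p+M'\dot p)_j^2}{(M'p)_j}+\xi\int\sum_j\frac{(\dot M'b)_j^2}{(M'b)_j}\,d\mathcal B(b).$$
If it vanishes, then $\dot M=0$ by Assumption 1 and $\dot p=0$ by Assumption 2. So $H_k\succ0$.

Consider the excess of $\ell_k/N$ over its value at the limiting truth. The labeled part is convex in $M$, and its limit has a strict minimum at the true $M$. Its excess is therefore at least $-o_P(1)$ everywhere. With probability tending to one, it is also bounded below by a positive constant outside any given neighborhood of the true $M$.

The unlabeled excess is $D_{KL}(\bar a^k\|M'p)-o_P(1)$, where $\bar a^k$ is the mean prediction on $\mathcal U$. By Pinsker's inequality and Assumption 2, it is bounded away from zero when $p$ is outside a given neighborhood of the truth and $M$ is close enough to the truth. So the total excess is bounded away from zero outside any neighborhood of the true parameter. The same follows for $\sum_k\ell_k/N$.

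The minimizers are thus consistent and have the usual Taylor expansions. The posterior mass outside a small ball is exponentially small, and inside it the normalized loss is uniformly strongly convex. Rescale by $\sqrt N$ about the minimizer and apply dominated convergence. The posterior mean is then within $o_P(N^{-1/2})$ of the minimizer, and the rescaled posterior covariance tends to the inverse Hessian. Eliminating each $M^k$ from the linearized equations gives the stated expansions, with
$$S_k=-N^{-1/2}\Lambda_k\nabla\ell_k,\qquad\Lambda_k=(I,\,-H_{k,pM}H_{k,MM}^{-1}),\qquad\Lambda_kH_k\Lambda_k'=J_k.$$
The gradient is evaluated at the parameter of $P_N$.

Consider a record with mean $\mu$, and let $\dot\mu$ be the Jacobian of $\mu$. Since $\dot\mu'\mathbf 1=0$, its contribution to the gradient is $-\dot\mu'\operatorname{diag}(\mu)^{-1}(a-\mu)$. Every probability vector satisfies $aa'\preceq\operatorname{diag}(a)$, with equality if it is categorical. The contribution therefore has covariance at most $\dot\mu'\operatorname{diag}(\mu)^{-1}\dot\mu$. Summing over records and dividing by $N$ gives the limit $H_k$. Joint normality follows from the central limit theorem for bounded independent summands. ∎

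For a matrix $T$ with blocks $T_{kl}$, $1\le k,l\le K$, put
$$\|T\|_*=\max_k\max_{|v|=1}\sum_l|T_{kl}'v|.$$
This is the operator norm of $T$ for the norm $\max_k|x_k|$.

**Lemma S2.** *Let $A_k=J_k^{1/2}$. The formula $T_{kl}=A_kW_lA_l^{-1}$ gives a bijection between weights with $\sum_lW_l=I$ and projections $T$ onto the range of $A$. The corresponding linear rule satisfies $\operatorname{se}(\hat p;c)\le\|T\|_*\min_k\sigma_k(c)$.*

*Proof.* The projections onto the range of $A$ are the matrices $AG$ with $GA=I$. Take $G_l=W_lA_l^{-1}$. Now fix $k$ and write $c=A_kv$, so that $\sigma_k(c)=|v|$. Then
$$\sqrt N\,c'(\hat p-p_N)=\sum_lv'T_{kl}A_l^{-1}S_l+o_P(1).$$
Each $A_l^{-1}S_l$ has limiting covariance at most $I$. Apply Minkowski's inequality. ∎

**Lemma S3.** *The matrix $T$ in (3) is well defined and continuous in $(J_1,\dots,J_K)$. It is a projection onto the range of $A$, and $\|T\|_*\le K/\sqrt{2K-1}$.*

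*Proof.* The domain of (2) is bounded, because $\operatorname{tr}L=\sum_k\operatorname{tr}F_k'LF_k$. The objective tends to $-\infty$ at the boundary and has a negative definite Hessian. So the maximizer is unique, and it is continuous in $F$ by the implicit function theorem. The matrix $T$ does not depend on the choice of $F$, and $F$ can be chosen continuously near any given $A$. Hence $T$ is continuous.

The first-order condition is
$$L^{-1}=\sum_kF_kR_kF_k'=FRF'.\tag{S1}$$
It gives $FT=0$. Since $T$ is the identity on the kernel of $F$, it is a projection onto the range of $A$.

We next bound $L$. Put $\Gamma_k=L^{1/2}F_kF_k'L^{1/2}$, so that $0\preceq\Gamma_k\prec I/\omega$ and $\sum_k\Gamma_k=L$. With $f(x)=x/(1-\omega x)$, equation (S1) becomes $\sum_kf(\Gamma_k)=I$. The function $f$ is convex on $[0,1/\omega)$ and equals $1/K$ at $x_0=1/(K+\omega)$. Therefore
$$f(\Gamma_k)\succeq I/K+f'(x_0)(\Gamma_k-x_0I).$$
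Summing over $k$ gives
$$L\preceq\frac{K}{K+\omega}\,I=\frac2{1+2\omega}\,I.\tag{S2}$$

Let $U=I-T$ and $D_k=F_k'LF_k$. Then $U_{kk}=R_kD_k$, and the two factors commute. By (S2) and $FF'=I$,
$$(1+2\omega)\sum_lU_{kl}U_{kl}'=(1+2\omega)R_kF_k'L^2F_kR_k\preceq2R_k^2D_k=2U_{kk}+2\omega U_{kk}^2.$$
The last equality uses $R_k=I+\omega R_kD_k$. Rearranging,
$$T_{kk}T_{kk}'+(1+2\omega)\sum_{l\ne k}T_{kl}T_{kl}'\preceq I.$$
For $|v|=1$, the Cauchy–Schwarz inequality now gives
$$\Big(\sum_l|T_{kl}'v|\Big)^2\le1+\frac{K-1}{1+2\omega}=\frac{K^2}{2K-1}.\qquad∎$$

## S2 Lemmas for the lower bounds

**Test populations.** All lower bounds use the following construction. Predictions are categorical, and labels are exact with limiting class proportions $1/C$.

Let $\pi_1,\dots,\pi_K$ be positive laws on $\{1,\dots,C\}$. Let $\chi^k$ be a vector of $C-1$ functions forming an orthonormal basis of the centered functions in $L^2(\pi_k)$. Let $Q$ be a coupling of the $\pi_k$ with full support. For small $\mu=(\mu^1,\dots,\mu^K)$, define the probability law
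$$Q[\mu](x)=Q(x)+\Big(\prod_l\pi_l(x^l)\Big)\sum_k\chi^k(x^k)'\mu^k.$$
Its $k$th marginal is $\pi_k(1+\chi^{k\prime}\mu^k)$, under which $\chi^k$ has mean $\mu^k$.

Fix affinely independent $u_1,\dots,u_C\in\mathbb R^{C-1}$ with sum zero, and use $\vartheta(p)=\sum_ip_iu_i$ as coordinates for $p$. Given invertible matrices $B_1,\dots,B_K$ and small $\epsilon>0$, take $p$ uniform and
$$P_i=Q[(\epsilon B_ku_i)_k].$$
The rows of each $M^k$ are positive and affinely independent, so Assumptions 1 and 2 hold. The matrices $M^k$ do not depend on $Q$.

Let $\bar\chi^k_{\mathcal U}$ and $\bar\chi^k_i$ be the averages of $\chi^k$ over $\mathcal U$ and over labeled class $i$. These averages are equivalent to the tables. With $s=1+1/\xi$, put
$$Y^k=\sqrt{N/s}\,\Big(\bar\chi^k_{\mathcal U}-\frac1C\sum_i\bar\chi^k_i\Big).$$
Since $C^{-1}\sum_iP_i=Q$, the limiting covariance $\Omega$ of $Y=(Y^k)_k$ satisfies
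$$\Omega\preceq\operatorname{Cov}_Q(\chi),\qquad\Omega=\operatorname{Cov}_Q(\chi)+O(\epsilon^2).\tag{S3}$$
The single-classifier model is saturated. With probability tending to one, its loss minimizer solves $\bar\chi^k_{\mathcal U}=\sum_ip_i\bar\chi^k_i$. Lemma S1 therefore gives
$$\epsilon\sqrt{N/s}\;B_k\vartheta(\hat p_k)=Y^k+o_P(1).\tag{S4}$$
In particular, the contrast $v'B_k\vartheta$ has
$$\sigma_k^2=s\epsilon^{-2}v'\Omega_{kk}v\le s\epsilon^{-2}|v|^2.\tag{S5}$$

The next lemma is a form of Le Cam's representation theorem (van der Vaart, 1998, Theorem 9.3).

**Lemma S4.** *Let $(\Phi_h)$ be a family of nonsingular normal laws, and suppose $\Phi_{h,j}\to\Phi_h$ in total variation for each $h$. Let $\hat\theta_j$ be randomized estimators that are tight under $\Phi_{h_0,j}$ for some $h_0$. Then there are a subsequence and a randomized estimator $\hat\theta$ such that, for every $h$, the law of $\hat\theta_j$ under $\Phi_{h,j}$ converges weakly to that of $\hat\theta$ under $\Phi_h$.*

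*Proof.* Let $X\sim\Phi_{h_0}$. Along a subsequence, $(X,\hat\theta_j(X))$ converges in law. Define $\hat\theta$ by disintegrating the limit. Then $E[f(X)g(\hat\theta_j)]\to E[f(X)g(\hat\theta)]$ for bounded continuous $f$ and $g$. The law of $X$ is fixed, so this extends to all integrable $f$. Take $f=d\Phi_h/d\Phi_{h_0}$ and use convergence in total variation. ∎

Upper bounds on truncated second moments pass to $\hat\theta$, and the truncation can then be removed by monotone convergence. For each $h$, the law $\Phi_{h,j}$ need only be defined for large $j$.

Call $\kappa$ *achievable* if for every $C$ some table-based rule has price at most $\kappa$. From now on, a *configuration* is any collection of $r_k\times d$ matrices $A_k$ of full row rank whose stack $A$ has full column rank. Let $\mathcal C$ be the set of positive definite matrices with diagonal blocks $I_{r_1},\dots,I_{r_K}$.

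**Lemma S5 (Gaussian reduction).** *Let $\kappa$ be achievable. For every configuration there is an estimator $\hat\theta$, based on one draw from $N(A\theta,\Sigma)$ and not depending on $\Sigma$, such that*
$$E\{v'A_k(\hat\theta-\theta)\}^2\le\kappa^2|v|^2\qquad\text{for all }k,\ v,\ \theta\in\mathbb R^d,\ \Sigma\in\mathcal C.\tag{S6}$$

*Proof. Step 1: the populations.* Fix an odd nondecreasing step function, with finitely many values, that has variance one under $N(0,1)$. Apply it to each coordinate of a $N(0,\Sigma)$ vector to obtain $X=(X^1,\dots,X^K)$. The law of $X$ has full support on a finite product set. Each $X^k$ is centered with identity covariance, and its law does not depend on $\Sigma$.

Complete the coordinates of $X^k$ to an orthonormal basis $(X^k,\varphi^k)$ of the centered functions of $X^k$. Choose $C$ with $C-1\ge d+\sum_k\dim\varphi^k$. Split the values of $X^k$ at random into a total of $C$ categories, using independent randomization for each $k$. This defines the laws $\pi_k$ and a coupling $Q_\Sigma$.

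Complete the basis to $\chi^k=(X^k,\varphi^k,\psi^k)$. The vector $\psi^k$ has conditional mean zero given $X$ and the outputs of the other classifiers. It is therefore uncorrelated with all other components of $\chi$.

Write $h\in\mathbb R^{C-1}$ as $(\theta,\nu_1,\dots,\nu_K,h_*)$, with $\dim\nu_k=\dim\varphi^k$. Define
$$B_kh=(A_k\theta,\ \nu_k,\ \epsilon\tilde B_kh),$$
where the fixed matrix $\tilde B_k$ makes $B_k$ invertible. For each $\Sigma$, the test population is defined for all small $\epsilon$.

*Step 2: the limit $N\to\infty$.* Perturb the population by taking
$$\vartheta(p_N)=\frac{\sqrt s\,h}{\epsilon\sqrt N},\qquad P_{N,i}=Q_\Sigma\big[(\epsilon B_ku_i+g_i^k/\sqrt N)_k\big].$$
Let $Z_i^k=\sqrt N(\bar\chi_i^k-\epsilon B_ku_i)$. Then $(Y,Z)$ is an invertible affine function of the free table entries, and this function does not involve $(h,g,\Sigma)$. The limiting means of $Y^k$ and $Z_i^k$ are $B_kh$ and $g_i^k$.

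In each of the $C+1$ groups of records, the free entries form a sum of i.i.d. bounded vectors in $\mathbb Z^{K(C-1)}$. Their common law converges to one that charges $0$ and every unit coordinate vector. Add independent uniform noise on $(-\frac12,\frac12)$ to each entry, which loses no information. By the lattice local limit theorem and Scheffé's lemma, $(Y,Z)$ then converges in total variation to a nonsingular normal law.

Estimate $\theta$ by the first $d$ coordinates of $\epsilon\sqrt{N/s}\,\vartheta(\hat p)$, where $\hat p$ is table-based with price at most $\kappa$. By (1) and (S5), these estimators satisfy (S6) asymptotically at every truncation level. They are tight because $A$ has full column rank. Lemma S4 gives an estimator in the normal limit that satisfies (S6) for all $h$ and $g$, and for all $\Sigma$ for which the population is defined.

*Step 3: removing the extra coordinates.* We apply Lemma S4 three more times. In each case (S6) supplies tightness and is preserved in the limit.

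First let $\epsilon\to0$. Now every $\Sigma\in\mathcal C$ is allowed, $Y^k$ has mean $(A_k\theta,\nu_k,0)$, and $Y$ has covariance $\operatorname{Cov}_{Q_\Sigma}(\chi)$. The law of $(Y,Z)$ remains nonsingular because $Q_\Sigma$ has full support.

Next average over independent $N(0,\tau^2)$ entries of $\nu$ and $g$. Divide $Z$ and the $\varphi$-coordinates of $Y$ by $\tau$, and let $\tau\to\infty$. In the limit the $X$-coordinates of $Y$ have law $N(A\theta,\operatorname{Cov}X)$. All other coordinates are independent standard normal noise, which we absorb into the randomization.

Finally let the step function tend to the identity in $L^2$, so that $\operatorname{Cov}X\to\Sigma$. Jensen's inequality removes the randomization. ∎

**Lemma S6 (Linearization).** *Let $\kappa$ be achievable. For every configuration and every $q\ge1$ there is a projection $T$ onto the range of $A$ such that, in Frobenius norm,*
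$$\sum_l\|V'T_{kl}\|_F\le\kappa\|V\|_F\qquad\text{for all }k\text{ and all }r_k\times q\text{ matrices }V.\tag{S7}$$

*Proof.* We first treat $q=1$. Apply Lemma S5 to the configuration $A_k\otimes I_m$. Write the observation as a matrix $Y=A\Theta+Z$ with $m$ columns, and the estimator as $\hat\Theta(Y)$. Give $\Theta$ independent $N(0,\tau^2)$ entries.

Let $E_0$ denote expectation when $Z$ has independent standard normal entries. The columns of $Y$ are then i.i.d. with law $\mu=N(0,\tau^2AA'+I)$. Applying (S6) to each column gives $E_0\|\hat\Theta\|_F^2\le c_0m$, where $c_0$ does not depend on $m$.

Let $z$ be an independent uniform unit vector in $\mathbb R^m$, and define
$$g_m(y)=E_0\big[\hat\Theta\big(yz'+Y(I-zz')\big)z\big].$$
For $\Sigma\in\mathcal C$ and fixed $z$, the noise covariance $\Sigma\otimes zz'+I\otimes(I-zz')$ is positive definite with identity diagonal blocks. Under it, $(\Theta z,Zz)$ has law $N(0,\tau^2I)\times N(0,\Sigma)$. This pair is independent of $Y(I-zz')$, which has the same law as under $E_0$.

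Apply (S6) to the contrast $v'A_k\Theta z$, average over $z$ and $\Theta$, and use Jensen's inequality conditionally on $(\Theta z,Zz)$. For independent $\theta\sim N(0,\tau^2I)$ and $\zeta\sim N(0,\Sigma)$, we obtain
$$E\{v'A_k(g_m(A\theta+\zeta)-\theta)\}^2\le\kappa^2|v|^2.\tag{S8}$$
Taking $\Sigma=I$ shows that $g_m$ is bounded in $L^2(\mu)$.

Let $f\in L^2(\mu)$ have norm one and be orthogonal to all affine functions. Let $\tilde z$ be an independent copy of $z$. Given $z$ and $\tilde z$, the vectors $Yz$ and $Y\tilde z$ are jointly normal copies of $\mu$ with correlation $z'\tilde z$. The Hermite expansion of $f$ starts at degree two, so
$$\big|E_0[f(Yz)f(Y\tilde z)\mid z,\tilde z]\big|\le(z'\tilde z)^2.$$
By the Cauchy–Schwarz inequality,
$$\Big|\int g_mf\,d\mu\Big|^2=\big|E_0\big[\hat\Theta(Y)\,E_z\{zf(Yz)\}\big]\big|^2\le c_0m\,E|z'\tilde z|^3=O(m^{-1/2}),$$
since $E(z'\tilde z)^4\le3/m^2$. This bound is uniform in $f$. Along a subsequence, $g_m$ therefore converges in $L^2(\mu)$ and almost everywhere to an affine map $y\mapsto g_0+Gy$. Fatou's lemma in (S8) gives
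$$\tau^2|(GA-I)'A_k'v|^2+v'A_kG\Sigma G'A_k'v\le\kappa^2|v|^2\qquad\text{for all }k,\ v,\ \Sigma\in\mathcal C.$$
The case $\Sigma=I$ bounds $G$ uniformly in $\tau$. Any limit point as $\tau\to\infty$ satisfies $GA=I$, and its second term is still at most $\kappa^2|v|^2$.

For any block vector $x$ we have $\sup_{\Sigma\in\mathcal C}x'\Sigma x=(\sum_l|x_l|)^2$. Indeed, choose unit vectors $w_l$ with $x_l=|x_l|w_l$, take off-diagonal blocks $(1-\delta)w_kw_l'$, and let $\delta\to0$. Hence $\|AG\|_*\le\kappa$, which is the case $q=1$.

For general $q$, apply this case to $A_k\otimes I_q$ to obtain a projection $\tilde T$. Conjugation by $I\otimes O$, with $O$ orthogonal, preserves its range and its norm $\|\cdot\|_*$. The Haar average of these conjugates is a projection onto the same range with norm at most $\kappa$. It commutes with every $I\otimes O$, so it equals $T\otimes I_q$ for some $T$. This gives (S7). ∎

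The next lemma is a special case of the results of Kruglyak et al. (2002). We include a real, finite-dimensional proof. It uses their two reflections and a construction similar to the spectral tetris of Casazza et al. (2011).

**Lemma S7.** *Let $\mathcal A_K$ be the set of $\gamma$ such that $\gamma I$ is a sum of $K$ orthogonal projections on some nonzero finite-dimensional Euclidean space. For $K\ge4$, the closure of $\mathcal A_K$ contains $2\sqrt K/(\sqrt K+1)$.*

*Proof.* If $\gamma\in\mathcal A_K$, then $K-\gamma\in\mathcal A_K$, by taking complements. If also $\gamma>1$, then $\gamma/(\gamma-1)\in\mathcal A_K$. To see this, write the projections as $A_k'A_k$ with $A_kA_k'=I$. Then $I-AA'/\gamma$ is a nonzero orthogonal projection with diagonal blocks $(1-1/\gamma)I$. Factor it as $(1-1/\gamma)\tilde A\tilde A'$ with $\tilde A$ of full column rank. The matrices $\tilde A_k'\tilde A_k$ are orthogonal projections with sum $\gamma(\gamma-1)^{-1}I$.

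By the second reflection, it suffices to approximate $\gamma_*=2\sqrt K/(\sqrt K-1)$.

For $K=4$ we have $\gamma_*=4\in\mathcal A_4$.

For $K=5$, start from $2\in\mathcal A_5$ and iterate $\gamma\mapsto5-\gamma/(\gamma-1)$. The iterates increase to the fixed point $(5+\sqrt5)/2=\gamma_*$.

For $K\ge6$ we have $2<\gamma_*<4$. Since we may add summands $0$ and $I$, it suffices to show that $2+\beta\in\mathcal A_5$ for every rational $\beta\in[0,1]$. Choose an even $t\ge4$ with $t\beta$ an integer, and index a basis of $\mathbb R^t$ cyclically. Let $x_j$ be the fractional part of $j\beta$. The two rank-one projections onto
$$\sqrt{(1+x_j)/2}\;e_{j-1}\pm\sqrt{(1-x_j)/2}\;e_j$$
sum to $(1+x_j)e_{j-1}e_{j-1}'+(1-x_j)e_je_j'$. Grouping them by the sign and by the parity of $j$ gives four orthogonal projections. Their sum is diagonal, with entries $2+x_{j+1}-x_j\in\{2+\beta,1+\beta\}$. A fifth, diagonal projection raises every entry to $2+\beta$. ∎

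## S3 Proofs of the theorems

**Proof of Theorem 1.** Let $c\neq0$, $J_{\mathcal S}=\sum_{k\in\mathcal S}J_k$ and $x=(\sum_kJ_k)^{-1}c$. Define $\alpha>0$ and $\beta\ge0$ by $\alpha^2=x'J_{\mathcal S}x$ and $\beta^2=\sum_{k\notin\mathcal S}x'J_kx$. By Lemma S1 and the Minkowski and Cauchy–Schwarz inequalities,
$$\operatorname{se}(\hat p_{\rm ens};c)\le\sum_k(x'J_kx)^{1/2}\le\sqrt m\,\alpha+\sqrt{K-m}\,\beta.$$
Also $\alpha^2+\beta^2=c'x\le\alpha\,(c'J_{\mathcal S}^{-1}c)^{1/2}$. Therefore
$$\frac{\operatorname{se}(\hat p_{\rm ens};c)}{(m\,c'J_{\mathcal S}^{-1}c)^{1/2}}\le\frac{\alpha^2+\sqrt{K/m-1}\,\alpha\beta}{\alpha^2+\beta^2}\le\frac{1+\sqrt{K/m}}2.$$
The last expression is the largest eigenvalue of the quadratic form in the numerator. Convexity of matrix inversion gives $mJ_{\mathcal S}^{-1}\preceq m^{-1}\sum_{k\in\mathcal S}J_k^{-1}$, which proves the inequality.

For sharpness, use test populations with identical $\pi_k$ and $\chi^k$. Let $Q$ mix the diagonal coupling and the independent coupling with weights $1-\delta$ and $\delta$. Take $B_k=\beta_kI$, where $\beta_k=1$ for $k\in\mathcal S$ and $\beta_k=1/(1+\sqrt{K/m})$ otherwise. Let $\epsilon\to0$ and then $\delta\to0$. By (S3)–(S5), $s\epsilon^{-2}J_k\to\beta_k^2I$ in the coordinates $\vartheta$, and the $Y^k$ become identical. The ratio of the ensemble standard error to $\sigma_k(c)$, for $k\in\mathcal S$, tends to
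$$\frac{\sum_l\beta_l}{\sum_l\beta_l^2}=\frac{1+\sqrt{K/m}}2.\qquad∎$$

**Proof of Theorem 2.** Both $\hat p_{\rm ens}$ and $\hat p_{\rm rw}$ are table-based. The latter is linear, by the consistency in Lemma S1 and the continuity in Lemma S3. The upper bounds follow from Theorem 1 and Lemmas S2 and S3. For the lower bounds, let $\kappa$ be achievable.

*The case $K\ge4$.* Take orthogonal projections $\Pi_k$ with $\sum_k\Pi_k=I/\rho$, where $0<\rho<1$. Replace $\Pi_k$ by the direct sum of $\Pi_{\pi(k)}$ over all permutations $\pi$ of $\{1,\dots,K\}$. The new projections, on $\mathbb R^d$ say, have a common rank $r$, and $\operatorname{tr}\Pi_k\Pi_l$ is the same for all $k\ne l$. Write $\Pi_k=A_k'A_k$ with $A_kA_k'=I_r$. Taking traces in $\sum_l\Pi_l=I/\rho$ and in $\sum_l\Pi_k\Pi_l=\Pi_k/\rho$ gives
$$d=\rho Kr,\qquad\|A_kA_l'\|_F^2=r\phi^2\quad(k\ne l),\qquad\phi^2=\frac{1-\rho}{\rho(K-1)}.$$

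Let $T$ be given by Lemma S6 with $q=r$. It is a projection of rank $d$ with $TA=A$, so
$$\sum_k\operatorname{tr}T_{kk}=d,\qquad\sum_{k,l}\operatorname{tr}(T_{kl}A_lA_k')=\operatorname{tr}AA'=Kr.$$
The terms with $k\ne l$ in the second sum total $Kr-d$. By the Cauchy–Schwarz inequality,
$$\sum_k\|T_{kk}\|_F\ge\frac d{\sqrt r},\qquad\sum_{k\ne l}\|T_{kl}\|_F\ge\frac{Kr-d}{\phi\sqrt r}.$$
Summing (S7) over $k$ with $V=I_r$ gives $\sum_{k,l}\|T_{kl}\|_F\le K\kappa\sqrt r$. Hence
$$\kappa\ge\rho+\frac{1-\rho}{\phi}=\rho+\sqrt{(K-1)\rho(1-\rho)}.$$
By Lemma S7 we may let $\rho\to(1+K^{-1/2})/2$. The right side then tends to $(1+\sqrt K)/2$.

*The cases $K=2,3$.* Consider the hyperplane of $(\mathbb R^2)^K$ on which the first coordinates of the $K$ blocks sum to zero. It is the range of a configuration. Every projection onto it has blocks
$$T_{kl}=\mathbb 1\{k=l\}I_2-w_ke_1',\qquad w_k\in\mathbb R^2,\qquad\sum_kw_{k1}=1.$$
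Apply (S7) with $q=2$ and $V=\operatorname{diag}(\sqrt x,\sqrt{1-x})$, where $0\le x\le1$. For each $k$,
$$\kappa\ge\sqrt{x(1-w_{k1})^2+1-x}+(K-1)\sqrt x\,|w_{k1}|.$$
The right side is convex in $w_{k1}$, so after averaging over $k$ we may replace $w_{k1}$ by $1/K$. Take $x=(K-1)^2/(2K-1)$, which is at most one because $K\le3$. Then
$$\kappa\ge\frac{\sqrt{2K-1}}K+\frac{(K-1)^2}{K\sqrt{2K-1}}=\frac K{\sqrt{2K-1}}.$$
For $K=2,3$ this is strictly less than $(1+\sqrt K)/2$, the price of ensemble GBQL. ∎

**Proof of Theorem 3.** The rules in Theorem 2 are linear, so $\kappa^{\rm lin}_{C,K}\le\kappa_K$.

Fix $\delta>0$. For each $(J_1,\dots,J_K)$, the range of $A$ in Lemma S2 has dimension $C-1$. So some weights $W$ satisfy $\|T\|_*<\lambda(C-1)+\delta$. The same weights satisfy this inequality on a neighborhood of $(J_1,\dots,J_K)$, and $\|T\|_*$ is convex in $W$. A partition of unity therefore gives weights that are continuous in $(J_1,\dots,J_K)$ and satisfy it everywhere. Plugging in consistent estimates of the $J_k$ gives a linear rule with price at most $\lambda(C-1)+\delta$.

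For the lower bound, take a linear rule with price $\kappa<\infty$. Let $A$ be a $K\times d$ matrix of rank $d\le C-1$, with rows $A_k$. We use test populations in which $\pi_k$ is obtained by splitting a fair sign $X^k$ into $C$ categories, independently across $k$. Take $X^k$ as the first coordinate of $\chi^k$.

Consider $2^K+1$ couplings. One is the independent coupling. For each $\eta\in\{\pm1\}^K$, another sets $(X^k)_k=\pm\eta$, with a fair common sign, with probability $1-\delta$, and uses independent signs otherwise.

Choose invertible $B_k$ whose first row is $(A_k,0)$ when $A_k\ne0$. Let all its other rows, and its first row when $A_k=0$, be $O(\delta)$. Choose $\epsilon\le\delta$ small enough that all these populations are defined. They share $p$ and the $M^k$, so the rule has the same weights $W_l$ in each.

In the coordinates $\vartheta$, let $G_l$ consist of the first $d$ rows of $W_lB_l^{-1}$, and put $G=(G_1,\dots,G_K)$. By (S4) and (S5),
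$$\sum_lG_lB_l=(I_d,0),\qquad A_kG\Omega G'A_k'\le\kappa^2$$
for every $k$ and each coupling. By (S3), the independent coupling shows that $G$ stays bounded as $\delta\to0$. Pass to a limit point, and let $g_l$ be the first column of $G_l$. Then $\sum_lg_lA_l=I_d$, so the matrix with entries $A_kg_l$ is a projection onto the range of $A$.

The other couplings give $|\sum_l\eta_lA_kg_l|\le\kappa$ for every $k$ and $\eta$. This projection therefore has norm at most $\kappa$ on $\ell_\infty^K$. Taking the supremum over $A$ gives $\kappa\ge\lambda(d,K)$.

The final statements follow from $\lambda(C-1,K)\uparrow\lambda(C-1)$ and $\lambda(3,4)=3/2=\kappa_4$. ∎
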